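\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sdp}{\mathrm{SDP}}

\begin{document}
\title{The Size of the Computational Transition in the Hardcore Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beyond the uniqueness threshold $\lambda_c(d)$, the hardcore partition function of an $n$-vertex graph of maximum degree $d$ is hard to approximate even within a factor $e^{an}$, for some $a>0$. We study the best exponent $a$ achievable in polynomial time. We show that, unless NP$=$RP, it has order exactly $(\lambda-\lambda_c)^2$ as $\lambda\downarrow\lambda_c$.

Assuming also the Unique Games Conjecture, we find the sharp constant in two regimes. On $d$-regular graphs of sufficiently large girth the best exponent is
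\[
(\kappa+o(1))\,\frac{3(d-2)}{8d^2}\,\log^2\frac{\lambda}{\lambda_c}\qquad\text{as }\lambda\downarrow\lambda_c .
\]
The constant $\kappa$ does not depend on $d$ and is given by a one-dimensional Gaussian variational problem. A semidefinite program attains the bound. On graphs with no degree bound the best exponent is $\frac14\log(1+\lambda)$ for every $\lambda>0$. In particular the optimal factor for counting independent sets is $2^{n/4}$, to leading exponential order.

The main step is to prove that, in an interval of fugacities beyond $\lambda_c$, the Bethe variational formula gives the free energy of every graph of maximum degree $d$, up to an error that vanishes as the girth grows.
\end{abstract}

\maketitle

\section{Introduction}

The hardcore model on a graph $G$ gives each independent set $I$ the weight $\lambda^{|I|}$, and its partition function $Z_G$ is the total weight. On graphs of maximum degree $d\ge3$ the complexity of approximating $Z_G$ changes at
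\[
\lambda_c=\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d},
\]
the uniqueness threshold of the $d$-regular tree. Weitz~\cite{Weitz} gave an approximation scheme for $\lambda<\lambda_c$. Sly~\cite{Sly} showed, by a reduction from MAX-CUT, that none exists just above $\lambda_c$ unless NP$=$RP. Sly and Sun~\cite{SS} showed that for every $\lambda>\lambda_c$ some factor $e^{an}$ is already out of reach.

These results locate the transition without measuring it. For MAX-CUT the corresponding question has an exact answer under the Unique Games Conjecture (UGC), namely the Goemans--Williamson constant~\cite{GW,KKMO}. In this paper we give answers of that kind for the partition function.

Fix $\lambda$ and a class of graphs. The \emph{optimal error} is the infimum of those $a>0$ for which some randomized polynomial time algorithm, given an $n$-vertex graph in the class, estimates $\log Z_G$ within $\pm an$ with probability at least $3/4$. We denote it by $e_d(\lambda)$ for graphs of maximum degree at most $d$ and by $e_\infty(\lambda)$ for all graphs. Our first result says that the computational transition is of second order.

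\begin{maintheorem}\label{t:order}
For every $d\ge3$ there are $\eps,c,C>0$ such that for $\lambda_c<\lambda<\lambda_c+\eps$ we have $e_d(\lambda)\le C(\lambda-\lambda_c)^2$ and, unless NP$=$RP, $e_d(\lambda)\ge c(\lambda-\lambda_c)^2$.
\end{maintheorem}

Next we find the leading constant on regular locally tree-like graphs. Let $e_d^*(\lambda)$ be the decreasing limit, as $g\to\infty$, of the optimal error on $d$-regular graphs of girth at least $g$. Let $W(z)=2z^2-z^4$, let $\xi$ be a standard Gaussian, and set
\begin{equation}\label{e:kappa}
S(\theta)=\sup_{\varphi}\ \E\big[W(\varphi(\xi))-\theta\varphi'(\xi)^2\big],
\qquad
\kappa=\max_{0\le\theta\le2}\Big\{\big(1-\tfrac\theta2\big)^2-S(\theta)\Big\}.
\end{equation}
The supremum is over odd functions in the Gaussian Sobolev space $H^1$. We prove that $0<\kappa<1$. Trial functions suggest $\kappa\approx0.28$, an estimate that we neither prove nor use.

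\begin{maintheorem}\label{t:sharp}
Assume the UGC and NP$\ne$RP. For every $d\ge3$, as $\lambda\downarrow\lambda_c$,
\[
e_d^*(\lambda)=(\kappa+o(1))\,\frac{3(d-2)}{8d^2}\,\log^2\frac\lambda{\lambda_c}.
\]
The upper bound holds unconditionally.
\end{maintheorem}

Far from the threshold the answer has a closed form.

\begin{maintheorem}\label{t:far}
Assume the UGC and NP$\ne$RP. For every $\lambda>0$,
\[
e_\infty(\lambda)=\lim_{d\to\infty}e_d(\lambda)=\tfrac14\log(1+\lambda).
\]
Unconditionally, a randomized polynomial time algorithm approximates $Z_G$ on every graph within a factor $(1+\lambda)^{n/4+O(\sqrt n)}$.
\end{maintheorem}

A proof of the UGC~\cite{Khot} has recently been announced~\cite{UG}. We keep it as a hypothesis to show where it is used.

\subsection{Background and Previous Results}

Random bipartite graphs were first used as hardness gadgets by Dyer, Frieze and Jerrum~\cite{DFJ}, and their phases near $\lambda_c$ were analyzed by Mossel, Weitz and Wormald~\cite{MWW}. The hardness theorem of~\cite{Sly} was extended to all $\lambda>\lambda_c$ in~\cite{SS,GSV}. The point $\lambda_c$ itself is tractable~\cite{CCYZ}.

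The closest earlier work is that of Ju, Liu and Yin~\cite{JLY}. At $\lambda=(1+\delta)\lambda_c$ they approximate $Z_G$ in time $e^{O(n\delta^2/d)}\mathrm{poly}(n)$. For $\delta=n^{-a}$ with $0<a<1/2$ they prove that a factor $e^{cn\delta^2/d}$ is hard. Thus the order of the lower bound in Theorem~\ref{t:order} appears in their work, for vanishing $\delta$. The new results here are the polynomial time algorithm that matches this order, and the sharp constants. Narang~\cite{Narang} compares exponential approximation factors on bipartite and general graphs.

\subsubsection{The Bethe Prediction}

The replica symmetric cavity method predicts that on a locally tree-like graph $\log Z_G$ is close to the maximum of the Bethe functional~\cite{YFW}. For the hardcore model this is known in the uniqueness regime and on regular bipartite graphs~\cite{DMS,SS}. For Ising models under a spectral condition see~\cite{MR}. The hard instances have neither uniqueness nor a bipartition, and an optimal algorithm must handle all of them. We therefore prove the prediction, slightly beyond $\lambda_c$, with no assumption other than bounded degree and large girth (Theorem~\ref{t:bethe}).

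\subsection{Proof Techniques}

To prove the Bethe formula we fix the spins on a sparse set and compare the Bethe maxima before and after. This operation was studied for attractive models by Weller and Jebara~\cite{WJ}. Beyond $\lambda_c$ the influences of a spin need not be summable, but their squares are. So spins can be fixed, or released, by local changes of negligible cost. The difficulty is that different values of the fixed spins may select different global phases. We show that the Bethe functional is strongly concave in the relevant region except in $o(n)$ directions, so there are only $e^{o(n)}$ phases. Low rank decompositions play a similar role for Ising models in~\cite{KLR}.

Near $\lambda_c$ the Bethe functional reduces to a version of MAX-CUT with real variables in the double well potential $W$. Conversely, every instance of that problem can be realized by the construction of~\cite{Sly}, provided that the gadgets are joined by a fraction of order $\lambda-\lambda_c$ of their edges. We then determine the additive approximability of this soft MAX-CUT. The algorithm applies an odd function to a Gaussian projection, as in~\cite{FL,OW}. The matching hardness uses the Gaussian gap instance of~\cite{FS}, Borell's inequality~\cite{Borell} and Raghavendra's theorem~\cite{Rag}.

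The two algorithms for general graphs are separate and elementary. Near $\lambda_c$ it suffices to guess a fraction $O(\lambda-\lambda_c)$ of the spins, and each guess costs $O(\lambda-\lambda_c)$ in relative entropy. For Theorem~\ref{t:far} we give a counting analogue of the maximal matching algorithm for vertex cover.

\subsection{Preliminaries}\label{s:prelim}

Except in the proof of Theorem~\ref{t:far} we write
\[
\lambda=\lambda_ce^t,\qquad \Delta=\frac{3(d-2)}{4d^2}\,t^2,
\]
with $t>0$ small. Since $\lambda_c\le4$ we may assume $\lambda<5$. Constants depend only on $d$ unless stated otherwise, and $o_g(1)$ denotes a quantity that tends to $0$ as $g\to\infty$, uniformly over graphs.

On a rooted tree with fugacities $\lambda_u$, let $q_u$ be the probability that $u$ is occupied in the model on the subtree rooted at $u$. Then
\begin{equation}\label{e:rec}
\frac{q_u}{1-q_u}=\lambda_u\prod_{w\text{ child of }u}(1-q_w).
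\end{equation}
Let $p^-\le p^+$ be the limiting extreme values of the root probability on the $d$-regular tree, when the values at a distant level are chosen freely in $[0,1]$. Put
\begin{align*}
\Phi(\alpha,\beta)={}&(\alpha+\beta)\log\lambda-\alpha\log\alpha-\beta\log\beta-d(1-\alpha-\beta)\log(1-\alpha-\beta)\\
&+(d-1)\big[(1-\alpha)\log(1-\alpha)+(1-\beta)\log(1-\beta)\big].
\end{align*}
We use the following known facts.
\begin{enumerate}
\item[(F1)] \cite{Kelly,DFJ,MWW} At $\lambda_c$ we have $p^\pm=1/d$. For $\lambda>\lambda_c$ the point $(p^+,p^-)$ maximizes $\Phi$, and it tends to $(1/d,1/d)$ as $t\downarrow0$.
\item[(F2)] \cite{Weitz} The occupation probability of a vertex $v$ of $G$ equals the root probability on an explicit subtree of the tree of self-avoiding walks from $v$.
\item[(F3)] \cite{Weitz} Run \eqref{e:rec} with fugacity $\lambda$ on a tree of maximum degree at most $d$, from arbitrary values in $[0,1]$ at depth $\ell$. The ratio of the largest to the smallest possible odds at the root is at most the corresponding ratio for the $d$-regular tree.
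\end{enumerate}

We also need the Taylor expansion of $\Phi$. Let
\[
a_1=\frac{2d^2}{d-2},\qquad a_2=\frac{d^3}{d-1},\qquad a_3=\frac{d^4(d-2)}{6(d-1)^2}.
\]
Direct differentiation gives
\begin{multline}\label{e:taylor}
\Phi(\tfrac1d+s+m,\tfrac1d+s-m)-\Phi(\tfrac1d,\tfrac1d)\\
=2ts-a_1s^2+a_2sm^2-a_3m^4+O(|s|^3+s^2m^2+|s|m^4+m^6).
\end{multline}
Since $a_2^2=3a_1a_3$, the quadratic form in $(s,m^2)$ is negative definite. The left side is nonnegative at $(p^+,p^-)$, so (F1) gives $s^2+m^4=O(t|s|)$ there. Hence
\begin{equation}\label{e:ppm}
p^\pm=\tfrac1d+O(\sqrt t).
\end{equation}

\subsection{Comments and Open Problems}

We do not determine $e_d(\lambda)$ exactly at a fixed degree and a fixed $\lambda>\lambda_c$. The algorithm of Theorem~\ref{t:sharp} needs both regularity and large girth, and we do not know whether $e_d$ has the same leading constant as $e_d^*$.

By Theorem~\ref{t:landau} below, $\Delta$ is asymptotically the difference in free energy per vertex between a bipartite regular graph of large girth and one whose least eigenvalue is bounded away from $-d$. These graphs are locally identical, so estimates based on neighbourhoods of bounded radius have error at least $(1-o(1))\Delta/2$. Theorem~\ref{t:sharp} says that polynomial time improves this by exactly the factor $\kappa$.

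Section~\ref{s:main} proves Theorems~\ref{t:order} and~\ref{t:sharp} from three deferred results. Section~\ref{s:bethe} computes the partition function on graphs of large girth. Section~\ref{s:general} gives the algorithms for general graphs and proves Theorem~\ref{t:far}. Section~\ref{s:var} treats the variational problem~\eqref{e:kappa}.

\section{Proof of Theorems~\ref{t:order} and~\ref{t:sharp}}\label{s:main}

\subsection{Soft Max-Cut}

A \emph{weighted graph} $H$ is a symmetric probability distribution $w$ on ordered pairs from a finite set. We write $w(x)=\sum_yw(x,y)$. An ordinary graph carries the uniform distribution on its directed edges. For $K>0$ define
\begin{equation}\label{e:opt}
\opt_K(H)=\max_{z}\ \E_{(x,y)\sim w}\big[W(z_x)-K(z_x+z_y)^2\big],
\end{equation}
where the $z_x$ are real. Note that $W(z)=1-(1-z^2)^2$. Truncating $z$ to $[-1,1]$ does not decrease the objective, so we may assume $|z_x|\le1$. Taking $z=0$ gives $\opt_K\ge0$. Thus the penalty $K\E(z_x+z_y)^2$ is at most $1$ at a maximizer, and
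\begin{equation}\label{e:stable}
\opt_{(1\pm\eps)K}(H)=\opt_K(H)+O(\eps).
\end{equation}

\begin{theorem}\label{t:landau}
Let $J=2d(d-1)/(d-2)^2$ and $b=\frac12[\Phi(\frac1d,\frac1d)+t^2/a_1]$. For all small $t>0$, every $d$-regular graph $G$ with $n$ vertices and girth at least $g$ satisfies
\[
\tfrac1n\log Z_G=b+\Delta\big(\opt_{J/t}(G)+O(\sqrt t)\big)+o_g(1).
\]
\end{theorem}

\begin{lemma}\label{l:var}
We have $0<\kappa<1$, and the maximum in \eqref{e:kappa} is attained at some $\theta_*\in(0,2)$. There is an odd $f\in H^1$ with $\E f'(\xi)^2=1$ such that
\[
W(r)-\E W(rf(\xi))\le\kappa\qquad\text{for all }r\ge0.
\]
\end{lemma}

These are proved in Sections~\ref{s:bethe} and~\ref{s:var}.

\subsection{Construction of $G$}

\begin{lemma}\label{l:reduce}
For all $K,\eps>0$ there is $t_0>0$ with the following property. For every $0<t<t_0$ and every $g$, a randomized polynomial time algorithm maps a weighted graph $H$ to a $d$-regular graph $G$ of girth at least $g$ such that, with high probability,
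\[
|\opt_{J/t}(G)-\opt_K(H)|\le\eps .
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $K$. We choose a large integer $k$, then a small $t$, and we may assume $g>2k+4$. Put
\[
L=J/t,\qquad \chi=\frac{d-2}{d},\qquad \eta=\frac{dK}{2\chi L},
\]
so that $\eta$ is a constant multiple of $t$. Let $N$ be a large polynomial in the size of $H$. The notation $o(\cdot)$ refers to $N\to\infty$. Discard the pairs of weight less than $N^{-1/2}$ and renormalize. This changes $\opt_K(H)$ by $o(1)$.
\begin{itemize}
\item For each $x$ with $w(x)>0$ take a $d$-regular bipartite graph $G_x$ on $(1+o(1))Nw(x)$ vertices, with girth at least $g$ and spectral gap at least $c(d)>0$. A random graph has both properties with probability bounded below, and both can be checked. Call its sides plus and minus.
\item For each ordered pair $(x,y)$ remove $\lfloor\eta Nw(x,y)/2\rfloor$ edges from $G_x$ and as many from $G_y$. For small $t$ we can choose all removed edges greedily at mutual distance more than $2k+2$.
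\item Join the plus ends of these two groups by a uniformly random matching, and independently join their minus ends. Call the new edges \emph{links}.
\end{itemize}
The result is $d$-regular and has $n=(1+o(1))N$ vertices.

Every cycle shorter than $g$ contains a link. Exposing the radius $g$ neighbourhood of a link reveals boundedly many matched pairs. Each new partner is uniform in a set whose size tends to infinity, so with probability $1-o(1)$ it is far from everything seen before. Hence with high probability only $o(N)$ edges lie on short cycles. Delete each such edge $uv$, take a new copy of a fixed $d$-regular graph of girth at least $g$, delete one of its edges $u'v'$, and add $uu'$ and $vv'$. This gives girth at least $g$ and changes $\opt_L$ by $o(1)$. So it suffices to analyze the graph before this repair.

Given $z$ on $G$, put $\zeta_v=z_v$ on plus vertices and $\zeta_v=-z_v$ on minus vertices. The \emph{energy} $(z_u+z_v)^2$ of an edge is $(\zeta_u-\zeta_v)^2$ inside a gadget and $(\zeta_u+\zeta_v)^2$ on a link. If $\mathcal E$ is the total energy, then the penalty in $\opt_L(G)$ is $2L\mathcal E/(dn)$. Each end $u$ of a link is the root of a $(d-1)$-ary tree of depth $k+1$ in its gadget, and these trees are disjoint.

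\emph{Lower bound.} Let $(z_x)$ be optimal for $H$. Start from $\zeta=z_x$ on $G_x$. For each link between $G_x$ and $G_y$, subtract $(z_x+z_y)d^{-1}(d-1)^{-j}$ from $\zeta$ on level $j$ of both its trees, for $0\le j\le k$. The link and its trees then have energy at most
\[
(z_x+z_y)^2\Big[\frac{(d-2)^2}{d^2}+\frac{2(d-2)}{d^2}\Big]+O(2^{-k})=\chi(z_x+z_y)^2+O(2^{-k}).
\]
All other edges have energy zero, and only $O(td^kN)$ values were changed. By the choice of $\eta$,
\[
\opt_L(G)\ge\opt_K(H)-O(2^{-k}+td^k)-o(1).
\]

\emph{Upper bound.} Let $z$ be optimal for $G$, so that $\mathcal E=O(tN)$. Let $z_x$ be the mean of $\zeta$ on $G_x$. Each removed edge would have energy at most $4$, so the spectral gap gives
\begin{equation}\label{e:poincare}
\sum_x\sum_{v\in G_x}(\zeta_v-z_x)^2\le C(\mathcal E+4\eta N)=O(tN).
\end{equation}
In particular the average of $W(z_v)$ over $G$ is $\E_wW(z_x)+O(\sqrt t)+o(1)$.

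Let $\zeta_u^{(j)}$ be the mean of $\zeta$ on level $j$ of the tree at $u$. Then $(\zeta_u^{(j)}-\zeta_u^{(j-1)})^2$ is at most $(d-1)^{-j}$ times the energy between these two levels. Also $1+2\sum_{j\ge1}(d-1)^{-j}=1/\chi$. By Cauchy--Schwarz, a link $uv$ and its two trees therefore have energy at least $\chi(\zeta_u^{(k)}+\zeta_v^{(k)})^2$.

By \eqref{e:poincare} and Jensen's inequality, the sum of $(\zeta_u^{(k)}-z_x)^2$ over all $x$ and all link ends $u\in G_x$ is $O(2^{-k}tN)$. There are $(1+o(1))\eta N$ links, so its average is $O(2^{-k})$. Hence
\[
\opt_L(G)\le\opt_K(H)+O(2^{-k/2}+\sqrt t)+o(1).\qedhere
\]
\end{proof}

\subsection{Approximating Soft Max-Cut}

Let $\sdp_K(H)$ be the maximum of
\[
\E_{(x,y)\sim w}\big[2|u_x|^2-|u_x|^4-K|u_x+u_y|^2\big]
\]
over vectors $u_x$ of length at most $1$. The objective is a concave quadratic function of the Gram matrix, so semidefinite programming computes it to any fixed accuracy in polynomial time.

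\begin{lemma}\label{l:round}
For all $H$ and $K$ we have $\sdp_K(H)-\kappa\le\opt_K(H)\le\sdp_K(H)$.
\end{lemma}

\begin{proof}
The second inequality is clear. For the first, take $f$ from Lemma~\ref{l:var} and a standard Gaussian vector $X$. Put $r_x=|u_x|$ and
\[
z_x=r_xf(\langle X,u_x\rangle/r_x),
\]
with $z_x=0$ if $r_x=0$. Then $\E W(z_x)\ge W(r_x)-\kappa$.

Let $f_j$ be the coefficients of $f$ in the orthonormal Hermite basis. They vanish for even $j$, and $\sum f_j^2\le\sum jf_j^2=1$. Write $\langle u_x,u_y\rangle=-cr_xr_y$. Since $1-c^j\le j(1-c)$ for $|c|\le1$,
\begin{align*}
\E(z_x+z_y)^2&=(r_x-r_y)^2\sum_jf_j^2+2r_xr_y\sum_jf_j^2(1-c^j)\\
&\le(r_x-r_y)^2+2r_xr_y(1-c)=|u_x+u_y|^2 .
\end{align*}
So the rounding does not increase the expected penalty.
\end{proof}

For the converse we recall Raghavendra's theorem in the case we need. Let $P$ be a symmetric real function on $\Sigma^2$, with $\Sigma$ finite. The \emph{value} of a weighted graph is the maximum of $\E_wP(z_x,z_y)$ over $z_x\in\Sigma$. A \emph{vector solution} consists of vectors $u_{x,a}$, $a\in\Sigma$, with two properties. For each $x$ they are orthogonal and sum to a fixed unit vector. For each pair $(x,y)$ of positive weight, the numbers $\langle u_{x,a},u_{y,a'}\rangle$ form a probability distribution on $\Sigma^2$. Its \emph{payoff} is $\E_w\sum_{a,a'}\langle u_{x,a},u_{y,a'}\rangle P(a,a')$.

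\begin{theorem}[\cite{Rag}]\label{t:rag}
Assume the UGC. Suppose that some weighted graph has value at most $s$ and a vector solution of payoff at least $c$. Then for every $\eps>0$ it is NP-hard to distinguish weighted graphs of value at least $c-\eps$ from those of value at most $s+\eps$.
\end{theorem}

\begin{lemma}\label{l:ug}
Assume the UGC. For every $\eps>0$ there are $K$ and $c$ such that it is NP-hard to distinguish $\opt_K(H)\ge c$ from $\opt_K(H)\le c-\kappa+\eps$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_*$ and $r^2=1-\theta/2$. For small $\tau>0$ let $K=\theta/(2\tau)$. Let $X,Y$ be standard Gaussian vectors in $\R^m$ with correlation $\tau-1$ in each coordinate. We claim that, uniformly in $m$ and in measurable $h:\R^m\to[-1,1]$,
\begin{equation}\label{e:sound}
\E W(h(X))-K\,\E(h(X)+h(Y))^2\le S(\theta)+o(1)\qquad\text{as }\tau\to0 .
\end{equation}

Borell's inequality~\cite{Borell} says that, for negative correlation and sets of given Gaussian measures, $\mathbb P(X\in A,Y\in B)$ is minimized by half-spaces of the form $\{x_1\ge a\}$ and $\{x_1\ge a'\}$. Apply it to the level sets of $h$. It shows that replacing $h$ by the increasing function of $x_1$ with the same law does not decrease the left side of \eqref{e:sound}. So we may take $m=1$. In Hermite coefficients the penalty is then
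\[
\frac\theta\tau\sum_jh_j^2\big(1+(\tau-1)^j\big).
\]
Consider near-maximizers as $\tau\to0$. Their penalties are bounded. The weight of $h_j^2$ tends to $\theta j$ for odd $j$ and is at least $\theta/\tau$ for even $j$. For each $j_0$, all weights with $j\ge j_0$ are eventually at least $\theta j_0/2$. So a subsequence converges in $L^2$ to an odd function $\varphi$, and by Fatou's lemma the lower limit of the penalty is at least $\theta\,\E\varphi'(\xi)^2$. As $W$ is Lipschitz on $[-1,1]$, this proves \eqref{e:sound}.

Partition $\R^m$ into finitely many narrow cones, and let $H_0$ be the law of the pair of cones containing $X$ and $Y$. By \eqref{e:sound}, $\opt_K(H_0)\le S(\theta)+o(1)$. Choose a unit vector $u_x$ in each cone. For large $m$ and narrow cones, $\E\langle u_x,u_y\rangle$ is arbitrarily close to $\tau-1$. Loops then have negligible weight and can be removed.

Let $\Sigma$ be a fine grid in $[-1,1]$ containing $\pm r$, and let
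\[
P(a,a')=\tfrac12\big(W(a)+W(a')\big)-K(a+a')^2 .
\]
The value of any weighted graph is within an arbitrarily small constant of $\opt_K$. Take a unit vector $u_0$ orthogonal to $\R^m$. Put $u_{x,\pm r}=(u_0\pm u_x)/2$, and $u_{x,a}=0$ for other $a$. This is a vector solution on $H_0$, with payoff arbitrarily close to
\[
W(r)-2K\tau r^2=(1-\theta/2)^2=S(\theta)+\kappa .
\]
Theorem~\ref{t:rag} completes the proof.
\end{proof}

\subsection{Reduction from Max-Cut}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Given $G$, output $n[b+\Delta(\sdp_{J/t}(G)-\kappa/2)]$. By Theorem~\ref{t:landau} and Lemma~\ref{l:round}, the error per vertex is at most $\Delta(\kappa/2+O(\sqrt t))+o_g(1)$. This gives the upper bound.

For the lower bound fix $\eps>0$, take $K$ from Lemma~\ref{l:ug} and apply Lemma~\ref{l:reduce}. For small $t$, Theorem~\ref{t:landau} shows that the two cases give values of $\frac1n\log Z_G$ separated by a fixed interval of length
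\[
\Delta\big(\kappa-3\eps-O(\sqrt t)\big)-o_g(1).
\]
An algorithm whose error is less than half this length would put NP in BPP, which implies NP$=$RP. Now let $g\to\infty$, then $t\to0$, then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:order}]
The upper bound is Lemma~\ref{l:general} below. For the lower bound, let $\mathrm{cut}(H)$ be the largest fraction of edges in a cut. Write $|z_x|=1-a_x$ with $0\le a_x\le1$. Then $W(z_x)\le1-a_x^2$, and replacing $z$ by its sign changes $(z_x+z_y)^2$ by at most $4(a_x+a_y)$. Since $8Ka-a^2\le16K^2$,
\[
0\le\opt_K(H)-\big[1-4K(1-\mathrm{cut}(H))\big]\le16K^2 .
\]
There are constants $c_0,\gamma>0$ for which it is NP-hard to distinguish $\mathrm{cut}(H)\ge c_0$ from $\mathrm{cut}(H)\le c_0-\gamma$~\cite{Hastad}. With $K=\gamma/8$ this gives an NP-hard gap of $\gamma^2/4$ for $\opt_K$. The previous argument now shows that $e_d(\lambda)\ge\gamma^2\Delta/16$ for small $t$, unless NP$=$RP.
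\end{proof}

\section{The partition function on graphs of large girth}\label{s:bethe}

All graphs in this section have maximum degree at most $d$, and $d_v$ is the degree of $v$. Let $\mathcal P(G)$ be the set of $p\in[0,1]^V$ with $p_u+p_v\le1$ on every edge. The Bethe functional on $\mathcal P(G)$ is
\begin{align*}
B_G(p)={}&\sum_v\big[p_v\log\lambda-p_v\log p_v+(d_v-1)(1-p_v)\log(1-p_v)\big]\\
&-\sum_{uv\in E}(1-p_u-p_v)\log(1-p_u-p_v).
\end{align*}
We write $B_G^*$ for its maximum.

\begin{theorem}\label{t:bethe}
For every $d\ge3$ there is $t_0>0$ such that, for $0<t<t_0$, every $n$-vertex graph of maximum degree at most $d$ and girth at least $g$ satisfies
\[
|\log Z_G-B_G^*|\le o_g(1)\,n .
\]
\end{theorem}

\subsection{Critical Points}

In the interior of $\mathcal P(G)$,
\[
\partial_vB_G(p)=\log\frac{\lambda}{\lambda_v(p)},\qquad\text{where}\quad
\lambda_v(p)=\frac{p_v(1-p_v)^{d_v-1}}{\prod_{u\sim v}(1-p_u-p_v)} .
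\]
The numbers $q_{u\to v}=p_u/(1-p_v)$ satisfy
\begin{equation}\label{e:bp}
\begin{aligned}
\frac{q_{u\to v}}{1-q_{u\to v}}&=\lambda_u(p)\prod_{w\sim u,\,w\ne v}(1-q_{w\to u}),\\
\frac{p_v}{1-p_v}&=\lambda_v(p)\prod_{u\sim v}(1-q_{u\to v}).
\end{aligned}
\end{equation}
Suppose that all $\lambda_v(p)$ lie between a positive constant and $5$. Then \eqref{e:bp} bounds all $p_v$, $1-p_v$ and $1-p_u-p_v$ away from zero. The second and third derivatives of $B_G$ are therefore uniformly bounded near $p$.

Every maximizer is interior. To see this, move from a boundary point $p$ a fraction $\eps$ of the way to the constant vector $c=1/(d+2)$. Up to $O(\eps)$, the functional changes by $\eps\log(1/\eps)$ times
\[
c\,\#\{v:p_v=0\}+(1-2c)\,\#\{uv\in E:p_u+p_v=1\}-(1-c)\sum_{v:\,p_v=1}(d_v-1).
\]
This is positive. Indeed, the vertices with $p_v=1$ are nonadjacent, and each of them together with its edges contributes $1-(d_v+1)c>0$.

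On a forest the Bethe functional is exact~\cite{YFW}, also with vertex-dependent fugacities. An interior point $p$ is the vector of marginals of the hardcore measure with fugacities $\lambda_v(p)$. It maximizes the functional with those fugacities, and the maximum is the logarithm of the partition function. The Hessian at $p$ is minus the inverse of the covariance matrix.

Finally, restricting $p$ to an induced subgraph $T$ multiplies $\lambda_u(p)$ by
\[
\prod_{w\sim u,\,w\notin T}(1-q_{w\to u}).
\]
So on an induced forest a critical point restricts to the marginals of a hardcore measure. Its fugacities lie in $[6^{-d}\lambda,\lambda]$, and they equal $\lambda$ at each vertex whose neighbours all lie in $T$.

\subsection{Concavity Outside a Small Subspace}

The next lemma is a Kesten--Stigum bound that is uniform over trees. Let $\rho=0.9$, and let $\sigma_u$ be the indicator that $u$ is occupied.

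\begin{lemma}\label{l:ks}
Let $\nu$ be a hardcore measure on a finite tree with fugacities in $(0,5]$. For every vertex $v$ and every $r$,
\[
\sum_{u:\,\mathrm{dist}(u,v)=r}\big(\nu(\sigma_u=1\mid\sigma_v=1)-\nu(\sigma_u=1\mid\sigma_v=0)\big)^2\le C\rho^r .
\]
Moreover, the covariance matrix of $\nu$ has operator norm at most $C$.
\end{lemma}

\begin{proof}
Root the tree at $v$. For a descendant $u$ of $a$, let $Q(a,u)$ be the product of the $q_w$ along the path from $a$ to $u$, omitting $a$. The difference in the statement is $\pm Q(v,u)$.

Put $h_u=-\log(1-q_u)\ge q_u$ and $R=q_u/(1-q_u)$. By \eqref{e:rec}, the sum of $h_w$ over the children of $u$ is at most $\log(5/R)$. We have $\frac{R}{1+R}\log\frac5R\le\rho$, because
\[
\log R+\rho+\rho/R\ge\log\rho+\rho+1>\log5 .
\]
Hence $q_u^2\sum_wh_w\le\rho h_u$. Also $q_u^2\le h_u\le\log6$. By induction on $r$, for each $a$ the sum of $Q(a,u)^2$ over the vertices $r$ levels below $a$ is at most $C\rho^r$. This proves the first claim.

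Let $\epsilon_a$ be $\sigma_a$ minus its conditional mean given the spin of its parent, and let $\epsilon_v=\sigma_v-\E\sigma_v$. These variables are orthogonal and have variance at most $1$. Moreover $\sigma_u-\E\sigma_u=\sum_a\pm Q(a,u)\epsilon_a$, summed over $u$ and its ancestors. Split the matrix $(\pm Q(a,u))$ according to $r=\mathrm{dist}(a,u)$. The rows of the $r$th part have disjoint supports, so its norm is at most $(C\rho^r)^{1/2}$. Summing over $r$ proves the second claim.
\end{proof}

\begin{lemma}\label{l:rank}
There is $\eps_0>0$ with the following property. For every $n$-vertex graph $G$ of girth at least $g$ there is an orthogonal projection $\Pi$ of rank $o_g(1)n$ such that
\[
\|p-p'\|_2\le C\big(\|\nabla B_G(p)\|_2+\|\nabla B_G(p')\|_2+\|\Pi(p-p')\|_2\big)
\]
whenever all $\lambda_v(p)$ and $\lambda_v(p')$ are within a factor $e^{\eps_0}$ of $\lambda_c$.
\end{lemma}

\begin{proof}
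Let $p^0$ be a critical point at fugacity $\lambda_c$, and let $M$ be minus the Hessian of $B_G$ at $p^0$. The Hessian does not involve $\lambda$. Its off-diagonal entries are supported on edges, and $\|M\|\le C$.

Put $k=\lfloor g/2\rfloor-2$, so that balls of radius $k+1$ induce trees. The principal submatrix of $M$ on a ball of radius $k$ is then a principal submatrix of the inverse covariance matrix of a hardcore measure on a tree. By Lemma~\ref{l:ks} its eigenvalues are at least some constant $4c>0$. So every diagonal entry of $(CI-M)^{2k}$ is at most $(C-4c)^{2k}$.

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue less than $2c$. Taking the trace gives
\[
\operatorname{rank}\Pi\le n\Big(\frac{C-4c}{C-2c}\Big)^{2k}.
\]
Also $M\succeq2cI-C'\Pi$. Hence there is a constant $\beta>0$ such that
\begin{equation}\label{e:concave}
-\nabla^2B_G\succeq cI-C'\Pi\qquad\text{on the cube }\|p-p^0\|_\infty\le\beta .
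\end{equation}

For small $\eps_0$ the points $p$ and $p'$ lie in this cube. Indeed, iterating \eqref{e:bp} expresses $p_v$ as the root value of the recursion \eqref{e:rec} on a tree of depth $\ell$. The same tree gives $p_v^0$. At fugacity $\lambda_c$, by (F1) and (F3), the values at depth $\ell$ affect the root by at most $\beta/2$ once $\ell$ is large. For this $\ell$, changing the fugacities by factors of at most $e^{\eps_0}$ affects the root by at most $\beta/2$ once $\eps_0$ is small.

Integrating \eqref{e:concave} along the segment from $p$ to $p'$ gives
\[
c\|p-p'\|_2^2\le\|\nabla B_G(p)-\nabla B_G(p')\|_2\,\|p-p'\|_2+C'\|\Pi(p-p')\|_2^2,
\]
which implies the lemma.
\end{proof}

\subsection{Fixing and Releasing Spins}

Let $U$ be an independent set of $G$. For $I\subseteq U$, let $G_I$ be obtained by deleting $U$ and the neighbours of $I$. Then
\begin{equation}\label{e:split}
Z_G=\sum_{I\subseteq U}\lambda^{|I|}Z_{G_I}.
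\end{equation}
We show that $e^{B^*}$ nearly satisfies the same identity.

\begin{lemma}\label{l:clamp}
Let $t<\eps_0/2$, let $r$ be large and let $G$ have $n$ vertices and girth at least $g>2r+6$. If the vertices of $U$ are at mutual distance more than $2r+6$, then
\[
\Big|B_G^*-\log\sum_{I\subseteq U}\lambda^{|I|}e^{B^*_{G_I}}\Big|\le C\rho^{r/2}|U|+o_g(1)\,n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal P_I$ be the face of $\mathcal P(G)$ on which $p_v=\mathbf 1_I(v)$ for $v\in U$. On this face $B_G=|I|\log\lambda+B_{G_I}$. Write $B_I$ for the maximum of $B_G$ on it. The sum in the statement is $\sum_Ie^{B_I}$.

\emph{A local exchange.} Fix $v\in U$ and let $T$ be the ball of radius $r+2$ around $v$, which is a tree. Let $\nu$ be a hardcore measure on $T$ with fugacity $\lambda$ up to distance $r+1$ and fugacities in $[6^{-d}\lambda,\lambda]$ at distance $r+2$. Let $B_T$ be the Bethe functional of $T$ with these fugacities. Let $x$ be the marginals of $\nu$, and $x^a$ the marginals given $\sigma_v=a$. By exactness on forests,
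\begin{equation}\label{e:exact}
B_T(x^a)=B_T(x)+\log\nu(\sigma_v=a).
\end{equation}

Write $[y,y']$ for the vector equal to $y$ up to distance $r$ and to $y'$ on the last two levels. By Lemma~\ref{l:ks}, the restriction of $x-x^a$ to those levels has squared norm $O(\rho^r)$. The gradient of $B_T$ vanishes at $x$. At $x^a$ its components on the last two levels vanish. So for large $r$ both $[x,x^a]$ and $[x^a,x]$ are feasible, and Taylor's theorem gives
\begin{gather}
B_T([x^a,x])=B_T(x^a)+O(\rho^r),\qquad B_T([x,x^a])=B_T(x)+O(\rho^r),\label{e:hybrid}\\
\|\nabla B_T([x,x^a])\|_2^2=O(\rho^r).\label{e:grad}
\end{gather}
A change of coordinates within distance $r$ of $v$ alters $B_G$ and $B_T$ by the same amount. The balls $T$ for different $v\in U$ are disjoint.

\emph{Fixing.} Let $p$ maximize $B_G$. Around each $v\in U$ it restricts to the marginals $x$ of a measure $\nu_v$ as above. Given $I$, replace each $x$ by $[x^a,x]$, where $a=\mathbf 1_I(v)$. The result lies in $\mathcal P_I$. By \eqref{e:exact} and \eqref{e:hybrid},
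\[
e^{B_I}\ge e^{B_G^*-C\rho^r|U|}\prod_{v\in I}p_v\prod_{v\in U\setminus I}(1-p_v).
\]
Summing over $I$ gives one of the two inequalities.

\emph{Releasing.} Take a maximizer of $B_G$ on $\mathcal P_I$. It is a critical point for $G_I$. So around each $v\in U$ it restricts to $x^a$, with $a=\mathbf 1_I(v)$, for a measure $\nu_v^I$ as above. Replace each $x^a$ by $[x,x^a]$ and call the result $p^I$. Since $B_G(p^I)\le B_G^*$, equations \eqref{e:exact} and \eqref{e:hybrid} give
\begin{equation}\label{e:release}
e^{B_I}\le e^{B_G^*+C\rho^r|U|}\prod_{v\in I}p^I_v\prod_{v\in U\setminus I}(1-p^I_v).
\end{equation}
We cannot yet sum this, because $p^I$ depends on $I$.

The gradient of $B_G$ at $p^I$ vanishes at distance at least $r+2$ from $U$. Elsewhere it is controlled by \eqref{e:grad}. Therefore
\[
\|\nabla B_G(p^I)\|_2^2\le C\rho^r|U|,\qquad\|\nabla B_G(p^I)\|_\infty\le C\rho^{r/2}.
\]
The second bound shows that Lemma~\ref{l:rank} applies to all the $p^I$ when $r$ is large.

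Let $\Pi$ have rank at most $\alpha n$, where $0<\alpha\le1$ and $\alpha=o_g(1)$. The ball of radius $\sqrt n$ in its range is covered by $(3/\alpha)^{\alpha n}$ balls of radius $\alpha\sqrt n$. Sort the sets $I$ into classes according to a ball containing $\Pi p^I$. If $I$ and $I_0$ are in the same class, then Lemma~\ref{l:rank} and Cauchy--Schwarz give
\[
\sum_{v\in U}|p_v^I-p_v^{I_0}|\le C\big(\rho^{r/2}|U|+\alpha n\big).
\]
All these probabilities are bounded away from $0$ and $1$. So within a class we may replace $p^I$ in \eqref{e:release} by one fixed $p^{I_0}$, losing a factor $\exp(C\rho^{r/2}|U|+C\alpha n)$. The products then sum to at most $1$ over the class. There are $e^{o_g(1)n}$ classes, which gives the other inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bethe}]
Partition the vertices into $m=m(d,r)$ sets, each with mutual distances more than $2r+6$. Apply Lemma~\ref{l:clamp} to the first set. Then apply it in each $G_I$ to what remains of the second set, and so on. This is allowed because deleting vertices decreases neither distances nor girth. After $m$ steps the graph is empty. Comparison with \eqref{e:split} gives
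\[
|\log Z_G-B_G^*|\le C\rho^{r/2}n+m\,o_g(1)\,n .
\]
Let $g\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{Expansion at the Threshold}

\begin{proof}[Proof of Theorem~\ref{t:landau}]
For $d$-regular $G$ we have $B_G(p)/n=\frac12\E\,\Phi(p_u,p_v)$, where $uv$ is a uniform edge. At a critical point, iterating \eqref{e:bp} shows that $p^-\le p_v\le p^+$. By \eqref{e:ppm} it therefore suffices to maximize over points with $p_v=1/d+O(\sqrt t)$.

Put $m_0^2=6(d-1)t/d^3$. Completing the square, the main terms in \eqref{e:taylor} equal
\[
\frac{t^2}{a_1}-a_1\Big(s-\frac{2t+a_2m^2}{2a_1}\Big)^2+2\Delta\,W(m/m_0).
\]
Change variables by
\[
p_v=\frac1d+\frac t{a_1}+y_v+\frac{a_2}{2a_1}y_v^2,\qquad y_v=m_0z_v=O(\sqrt t).
\]
On an edge $uv$, write $(p_u,p_v)=(\frac1d+s+m,\frac1d+s-m)$ and $\omega=y_u+y_v$. Then $m=\frac12(y_u-y_v)(1+O(\omega))$, and so
\[
m^2=\frac{y_u^2+y_v^2}2+O(\omega^2+t|\omega|),\qquad
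s-\frac{2t+a_2m^2}{2a_1}=\frac\omega2\big(1+O(\sqrt t)\big).
\]
In particular $s=O(|\omega|+t)$. Hence the remainder in \eqref{e:taylor} is $O(\sqrt t\,\omega^2+t^{5/2})$. Since $y_u^2-y_v^2=O(\sqrt t\,|\omega|)$, replacing $2\Delta W(m/m_0)$ by $\Delta(W(z_u)+W(z_v))$ causes an error of at most the same order. Averaging over edges,
\[
\frac{B_G(p)}n=b+\Delta\,\E W(z_u)-\big(1+O(\sqrt t)\big)\frac{a_1m_0^2}8\,\E(z_u+z_v)^2+O(t^{5/2}).
\]
Here $a_1m_0^2/8=\Delta J/t$. Every $z\in[-1,1]^V$ corresponds to a point in the range considered. So maximizing and using \eqref{e:stable} gives
\[
B_G^*/n=b+\Delta\big(\opt_{J/t}(G)+O(\sqrt t)\big).
\]
Now apply Theorem~\ref{t:bethe}.
\end{proof}

\section{Algorithms for general graphs}\label{s:general}

\subsection{Near the Threshold}

\begin{lemma}\label{l:general}
For small $t>0$ we have $e_d(\lambda_ce^t)\le Ct^2$.
\end{lemma}

\begin{proof}
We estimate marginals in induced subgraphs of $G$ by running \eqref{e:rec} on the tree of (F2), with the values at depth $\ell$ set to $0$. Here $\ell$ is a large constant depending on $t$. We need two bounds on the error. By (F3) and \eqref{e:ppm}, the estimated log-odds are always within $O(\sqrt t)$ of the true ones.

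The second bound follows the method of~\cite{SSSY}. Put $y=\tanh^{-1}\sqrt q$ and $k=d-1$. In these coordinates, the gradient of \eqref{e:rec} at a vertex $u$ has squared Euclidean norm $q_u\sum_wq_w$. If $u$ has at most $k$ children, put $x=\frac1k\sum_wq_w$. The odds $R$ at $u$ are at most $\lambda(1-x)^k$. Moreover
\[
\max_{0\le x\le1}(k^2x-1)(1-x)^k=1/\lambda_c,
\]
with the maximum at $x=1/k$. So at $\lambda_c$ we have $kxR/(1+R)\le1/k$, and at $\lambda_ce^t$ the squared norm is at most $e^t/k$. At the root it is at most $d$. Consequently, if the tree has $N_\ell$ vertices at depth $\ell$, the error in $-\log(1-q)=2\log\cosh y$ at the root is at most
\begin{equation}\label{e:l2}
C\big(N_\ell\,(e^t/k)^\ell\big)^{1/2}.
\end{equation}

The algorithm puts each vertex in a set $U$ independently with probability $2t$. It samples the spins of $U$ one at a time from their estimated conditional marginals. Let $I\subseteq U$ be the occupied set and $\nu$ its law given $U$. Let $G_I$ be obtained by deleting $U$ and the neighbours of $I$.

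Deleting the vertices of $G_I$ one at a time writes $\log Z_{G_I}$ as a sum of terms $-\log(1-q)$, where each $q$ is a marginal in an induced subgraph. Let $Y$ be the same sum with estimated marginals, and put
\[
X=|I|\log\lambda-\log\nu(I)+Y .
\]

The true law of $I$ is $\mu(I)=\lambda^{|I|}Z_{G_I}/Z_G$. Hence
\[
\log Z_G-X=\log\frac{\nu(I)}{\mu(I)}+\big(\log Z_{G_I}-Y\big).
\]
Given $U$, the mean of the first term is a relative entropy. By the chain rule and the bound on the log-odds, it lies in $[0,Ct|U|]$. Also $\E|U|=2tn$.

From a given vertex, the expected number of self-avoiding walks of length $\ell$ that miss $U$ is at most $dk^{\ell-1}(1-2t)^\ell$. By \eqref{e:l2} and Jensen's inequality,
\[
\E|\log Z_{G_I}-Y|\le Ce^{-t\ell/2}n\le t^2n
\]
for large $\ell$. Thus $|\E X-\log Z_G|\le Ct^2n$. Since $|X|\le Cn$, the average of $O(t^{-4})$ independent copies of $X$ is within $t^2n$ of $\E X$ with probability at least $3/4$.
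\end{proof}

\subsection{Far from the Threshold}

Now let $\lambda>0$ and the degrees be arbitrary. Put $\Lambda=\log(1+\lambda)$.

\begin{lemma}\label{l:pair}
Let $v$ have degree $k\ge1$ and put $m=\min\{1/k,\Lambda\}$. Then
\[
m\le\frac1k\sum_{u\sim v}\log\frac{Z_G}{Z_{G-u-v}}\le m+\Lambda .
\]
\end{lemma}

\begin{proof}
Let $p$ denote the true marginals in $G$. The summand is $-\log(1-p_u-p_v)$.

Put $\pi=\lambda/(1+\lambda)$. The probability that no neighbour of $v$ is occupied is $p_v/\pi$. So $p_v/\pi+\sum_{u\sim v}p_u\ge1$, and the average of $p_u+p_v$ is at least $\min\{1/k,\pi\}$. Jensen's inequality gives the lower bound.

Let $y_u$ be the probability that $u$ is the only occupied neighbour of $v$. Define a map on certain independent sets as follows. From a set containing $v$, remove $v$. From a set containing $u$ and another neighbour of $v$, remove $u$. The map is injective, since only images of the second kind contain a neighbour of $v$. All images avoid $u$ and $v$. Therefore
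\[
p_v+p_u-y_u\le\lambda(1-p_u-p_v),
\]
which rearranges to
\[
-\log(1-p_u-p_v)\le\Lambda-\log(1-y_u).
\]
Exchanging $u$ for $v$ shows that $y_u\le p_v\le\pi$, so $-\log(1-y_u)\le\Lambda$. Also $\sum_uy_u\le1-p_v$, so
\[
\sum_{u\sim v}-\log(1-y_u)\le\sum_{u\sim v}\frac{y_u}{1-p_v}\le1 .
\]
These two estimates give the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:far}]
Start with $X=0$. While the graph has an edge, take a vertex $v$ of current degree $k\ge1$ and a uniformly random neighbour $u$. Add $\min\{1/k,\Lambda\}+\Lambda/2$ to $X$ and delete $u$ and $v$. At the end add $\Lambda$ for each remaining vertex.

By Lemma~\ref{l:pair}, each increment of $X$ is within $\Lambda/2$ of the conditional mean of the decrease in $\log Z$. That decrease lies in $[0,2\Lambda]$, and there are at most $n/2$ steps. By Azuma's inequality,
\[
|X-\log Z_G|\le\Lambda\big(n/4+O(\sqrt n)\big)
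\]
with probability at least $3/4$.

For the converse we use the bounded degree form~\cite{AKS} of the theorem of Khot and Regev~\cite{KR}. Assuming the UGC, for every small $\eps>0$ there is $d$ for which the following is NP-hard under randomized reductions: distinguish graphs of maximum degree $d$ with independence number at least $(\frac12-\eps)n$ from those with independence number at most $\eps n$.

In the first case $\log Z_G\ge(\frac12-\eps)\Lambda n$. In the second $\log Z_G\le(h(\eps)+\eps\Lambda)n$, where $h$ is the binary entropy function. Hence $\lim_de_d(\lambda)\ge\Lambda/4$ unless NP$=$RP. Since $e_d\le e_\infty\le\Lambda/4$, the theorem follows.
\end{proof}

\section{The variational problem}\label{s:var}

\begin{proof}[Proof of Lemma~\ref{l:var}]
All expectations are with respect to $\xi$. Write $D(\varphi)=\E\varphi'^2$. For odd $\varphi$, the Hermite expansion shows that $\E\varphi^2\le D(\varphi)$, with equality only for linear functions. It also shows that sets on which $D$ is bounded are precompact in $L^2$.

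\emph{Maximizers.} Let $\theta>0$. Since $W\le1$ and $S(\theta)\ge0$, the quantity $D$ is bounded along a maximizing sequence. By Fatou's lemma, $\E W(\varphi)$ and $-D(\varphi)$ are upper semicontinuous under $L^2$ convergence. So $S(\theta)$ is attained.

If $\varphi_1$ and $\varphi_2$ are maximizers, consider
\[
\varphi(x)=\operatorname{sgn}(x)\sqrt{(\varphi_1(x)^2+\varphi_2(x)^2)/2}.
\]
It satisfies $D(\varphi)\le(D(\varphi_1)+D(\varphi_2))/2$. Since $W(z)$ is strictly concave in $z^2$, we must have $\varphi_1^2=\varphi_2^2$. Hence all maximizers have the same value of $\E W$, and therefore the same value $D_\theta$ of $D$.

The function $S$ is a supremum of nonincreasing affine functions, so it is continuous on $[0,\infty)$. If $\theta_n\to\theta>0$, then a subsequence of maximizers at $\theta_n$ converges in $L^2$ to a maximizer at $\theta$. The two upper semicontinuous terms converge separately, since their sum does. Thus $D_\theta$ is continuous. As $-D_\theta$ is a subgradient of the convex function $S$, we conclude that $S'(\theta)=-D_\theta$.

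\emph{The optimal parameter.} For $0\le\theta\le2$,
\[
\E W(\varphi)-\theta D(\varphi)\le(2-\theta)\E\varphi^2-(\E\varphi^2)^2\le(1-\theta/2)^2 .
\]
For $0<\theta<2$, equality would require $\varphi$ to be linear with $\varphi^2$ a positive constant, which is impossible. Also $S(0)=1$ and $S(2)=0$. So the function maximized in \eqref{e:kappa} vanishes at the endpoints and lies in $(0,1)$ between them. Hence $0<\kappa<1$, and the maximum is attained at some $\theta_*\in(0,2)$.

Put $s=1-\theta_*/2$. Differentiating at $\theta_*$ gives $D_{\theta_*}=s$. Let $\varphi$ be a maximizer at $\theta_*$ and put $f=\varphi/\sqrt s$, so that $D(f)=1$. Since $(1-\theta_*/2)^2=W(\sqrt s)-\theta_*s$,
\begin{equation}\label{e:atS}
\kappa=W(\sqrt s)-\E W(\sqrt sf).
\end{equation}

\emph{The other radii.} Optimality of $\varphi$ among its scalar multiples gives
\[
4\E\varphi^2-4\E\varphi^4=2\theta_*s .
\]
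This is equivalent to $1-\E f^2=s(1-\E f^4)$. In particular $1-\E f^4\ge0$, because $\E f^2\le D(f)=1$. Therefore
\begin{align*}
W(r)-\E W(rf)&=2r^2(1-\E f^2)-r^4(1-\E f^4)\\
&=(1-\E f^4)(2sr^2-r^4).
\end{align*}
This is largest at $r^2=s$, where it equals $\kappa$ by \eqref{e:atS}.
\end{proof}

\end{document}
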